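\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\elements}{\mathcal E}
\newcommand{\sets}{\mathcal F}
\newcommand{\solution}{\mathcal S}
\newcommand{\best}{\mathcal O}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\problem}[1]{\textsf{#1}}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{Distributed Coverage Maximization via Sketching: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bateni, Esfandiari and Mirrokni showed that \problem{$k$-cover} on $n$ sets
can be approximated within $1-1/e-\eps$ in four MapReduce rounds, with
$\tilde O(n)$ space per machine. Their algorithm samples elements, caps
their degrees, and runs greedy on the resulting sketch. In this paper, we
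give a short, self-contained proof of this theorem, for the same algorithm
and the same constants. The proof consists of a counting argument inside the
usual analysis of greedy and one tail bound for a random ordering. It never
estimates a coverage value, the optimum of the sketch, or the rate at which
elements were sampled. It also shows that a sketch with
$O(\eps^{-3}n\log n)$ edges suffices, whatever the size of the ground set.
\end{abstract}

\section{Introduction}

Maximum coverage is a basic model for selecting a few representatives from a
large dataset, and in applications even one input set may be too large for
a machine. Bateni, Esfandiari and Mirrokni~\cite{BEM16} overcame this
obstacle with a distributed algorithm whose load is nearly linear in the
\emph{number} of sets. The algorithm is very simple, but its analysis is
less so: the approximation guarantee is imported from a companion
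paper~\cite{BEM17}, where it is derived from five lemmas about two auxiliary
sketches. Our aim is to replace that analysis with a direct one. We first fix
the problem and the model.

\paragraph{Problem Formulation}
The input to \problem{$k$-cover} is a family $\sets$ of $n\ge2$ subsets of an
$m$-element ground set $\elements$, and an integer $1\le k\le n$. Every
element lies in some set. A \emph{solution} is a subfamily of $k$ sets, and
its value is the size of their union. We write $\opt$ for the largest value,
and call a solution \emph{$\beta$-approximate} if its value is at least
$\beta\,\opt$.

\paragraph{MapReduce Model}
The pairs (set, element of that set) are spread over many machines, which
alternate between computing locally and exchanging messages. The resources
of interest are the number of rounds and the space of each machine. We
measure space in words, where a word holds an identifier, a degree or a hash
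value. As in~\cite{BEM16}, $\tilde O(\cdot)$ hides logarithmic factors and
the dependence on $\eps$.

\paragraph{Our Contributions}
We reprove the main theorem of~\cite{BEM16}, which is Theorem~2 there and
Theorem~\ref{thm:main} here. Any proof has to deal with two features of the
sketch: elements of high degree lose arbitrary edges, and sampling stops at a
random moment, when an edge budget is used up. We handle each with one
observation; Table~\ref{tab:compare} shows what they replace.

First, \emph{greedy accounts for the lost edges by itself}. When its marginal
gain is $g$, the uncovered elements have at most $ng$ edges altogether. If
degrees are capped at $\Delta$, at most $ng/\Delta$ of these elements can
have lost an edge. So the textbook analysis of greedy goes through with $k$
replaced by $k+n/\Delta$. The same count shows that greedy covers many
elements whenever the sketch has many edges.

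Secondly, \emph{the sampling rate is irrelevant}. To rule out a poor
solution, we look only at the elements covered by it or by a fixed optimal
solution. A signed count of these elements, taken in sampling order, is a
walk with drift $-\Omega(\eps)$ per step, regardless of $m$ and $\opt$. Greedy
can return the poor solution only if this walk is nonnegative after many
steps. One tail bound excludes this for all stopping moments together.

\begin{table}[t]
\caption{The steps of the earlier proof and their replacements.}
\label{tab:compare}
\begin{center}
\small
\begin{tabular}{lll}
\hline
Step in~\cite{BEM17} & Location & Here\\
\hline
Repair the optimum by a random exchange of sets & Lemma 2.4 & Lemma~\ref{lem:greedy}\\
Bound the edges by the optimum of the sketch & Lemma 2.6 & Lemma~\ref{lem:greedy}\\
Estimate all values at a rate depending on $\opt$ & Lemmas 2.2, 2.3 & not needed\\
Bound the optimum of the sketch from above & Lemma 2.5 & not needed\\
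Pass to the random rate at which sampling stops & Theorem 2.7 & Lemma~\ref{lem:prefix}\\
\hline
\end{tabular}
\end{center}
\end{table}

The direct proof is also a little sharper. It needs no rescaling of $\eps$
(the sketch in~\cite{BEM17} is built with $\eps/12$), and it allows the edge
budget to be lowered to $24\eps^{-3}n\ln n$, removing factors of $\log n$,
$\log(1/\eps)$ and $\log\log m$. Our analysis concerns greedy, as the theorem
does. We do not reprove the separate result of~\cite{BEM17} that other
approximation algorithms can be run on the sketch.

\paragraph{Further Related Work}
McGregor and Vu~\cite{MV17} analyze element sampling at a rate derived from a
guess of $\opt$. Ene et al.~\cite{Ene25} use their result, together with the
guarantee of~\cite{BEM17}, to obtain a turnstile streaming algorithm. Their
Lemmas~8 and~9 bound the size of a sampled instance by averaging over the
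sets. These lemmas and Lemma~2.6 of~\cite{BEM17} are the precursors of the
second inequality in our Lemma~\ref{lem:greedy}.

High-degree elements are commonly handled by spending about $\eps k$ of the
$k$ choices on random sets, either in the analysis~\cite{BEM17} or in the
algorithm~\cite{AK18,BV24,Zhang26}. The first inequality in
Lemma~\ref{lem:greedy} is a fractional counterpart of that idea: in effect,
it compares greedy with the optimum plus a $1/\Delta$ fraction of every set.
The greedy recurrence is that of Nemhauser, Wolsey and Fisher~\cite{NWF78},
and its validity against fractional solutions is well known. Sampling until
a budget is spent also appears in influence maximization~\cite{BBCL14}, where
Seddighin~\cite{Sed26} and Zhang~\cite{Zhang26} recently obtained nearly
linear time with capped searches. Their algorithms differ from the one
studied here, and their sampling bounds require a sample size calibrated to
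the optimum.

The maximal inequality inside Lemma~\ref{lem:prefix} is the classical
reverse-martingale argument for sampling without
replacement~\cite{Serfling74,BM15}, which we write out. What is new, to our
knowledge, is the analysis of greedy directly on the capped graph, and the
restriction to two solutions that eliminates the sampling rate.

\paragraph{More Notation}
Let $G$ be the bipartite graph joining each set to its elements. For a
subgraph $H$ and a subfamily $\solution\subseteq\sets$, let $E(H)$ be the
edge set of $H$ and $\Gamma(H,\solution)$ the set of neighbors of $\solution$
in $H$. Degrees are taken in $G$. \emph{Greedy on $H$} makes $k$ steps, each
time adding an unchosen set with the most uncovered neighbors in $H$; ties
are broken arbitrarily.

Besides Chebyshev's inequality, we use one outside fact, due to
Hoeffding~\cite[Theorem~4 and (4.16)]{Hoeffding63}. If $Z$ is the sum of $s$
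draws without replacement from a finite list of numbers that have average
$\mu$ and lie in an interval of length one, then for all $\lambda>0$,
\begin{equation}\label{eq:hoeffding}
  \Ex\, e^{\lambda Z}\le e^{s(\lambda\mu+\lambda^2/8)}.
\end{equation}

\section{Distributed Algorithms}

In this section we recall the algorithm of~\cite{BEM16} and prove its
guarantee. Given $\eps\in(0,1)$ and parameters $\ell\ge1-\eps$ and
$\delta\ge1$, the degree cap and the edge budget are
\[
  \Delta=\Big\lceil\frac{n\ell}{\eps k}\Big\rceil,
  \qquad
  \tilde n=\frac{24\,n\,\delta\,\ell\,\ln n}{(1-\eps)\eps^3}.
\]
The choice in~\cite{BEM16} is $\ell=\log(1/\eps)\ge1-\eps$, with a
polylogarithmic $\delta$, so that $\tilde n=\tilde O(n)$.\footnote{There the
sketch is said to fail with probability $e^{-\delta}$, which calls for
$\delta\ge\ln n$; we need only $\delta\ge1$. The degrees summed in Round~2
are the capped ones, as in the definition of the sketch in
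\cite[Algorithm~2]{BEM16} and \cite[Definition~2.1]{BEM17}.}
One may also take $\ell=1-\eps$ and $\delta=1$, which gives
$\tilde n=24\eps^{-3}n\ln n$.

\begin{algorithm}[ht]
\caption{The four-round algorithm of~\cite{BEM16} for \problem{$k$-cover}}
\label{alg:main}
Each element $v$ has an independent hash value $h(v)$, uniform in $[0,1]$.

\smallskip
\textbf{Round 1:} The edges of each element $v$ are gathered on a machine of
its own. If $h(v)\le2\tilde n/m$, this machine reports $h(v)$ and $\deg v$ to
machine one.

\smallskip
\textbf{Round 2:} Machine one adds the reported elements to a set $R$, in
increasing order of $h$, until $\sum_{v\in R}\min\{\deg v,\Delta\}\ge\tilde n$
or none is left. It notifies the machines of the elements in $R$.

\smallskip
\textbf{Round 3:} For each $v\in R$, any $\min\{\deg v,\Delta\}$ of its edges
are sent to machine one. These edges form the sketch $H$.

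\smallskip
\textbf{Round 4:} Machine one outputs the result of greedy on $H$.
\end{algorithm}

\begin{theorem}\label{thm:main}
With probability at least $1-2/n$, the output of Algorithm~\ref{alg:main} is
a $(1-1/e-\eps)$-approximate solution to \problem{$k$-cover}, and every
machine uses $O(\tilde n)$ space.
\end{theorem}

The proof rests on two lemmas. The first is deterministic, and says that the
output does well on $R$, both against any competitor and in absolute terms.
The second says that a poor solution is unlikely to do well in both senses on
any prefix of a random ordering.

\begin{lemma}\label{lem:greedy}
Let $R\subseteq\elements$, let $H$ consist of any $\min\{\deg v,\Delta\}$
edges of each $v\in R$, and let $\solution$ be the result of greedy on $H$.
Put $K=k+n/\Delta$. Then, for every solution $\best$,
\[
  |\Gamma(H,\solution)|\ge\big(1-e^{-k/K}\big)\,|\Gamma(G,\best)\cap R|
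  \qquad\text{and}\qquad
  |\Gamma(H,\solution)|\ge\frac{|E(H)|}{\Delta+n/k}.
\]
\end{lemma}

\begin{proof}
Let $c_i$ be the number of elements covered in $H$ after $i$ steps, and let
$g_i=c_{i+1}-c_i$ for $0\le i<k$. After $i$ steps, every set has at most
$g_i$ uncovered neighbors in $H$. Hence the uncovered elements have at most
$ng_i$ edges in $H$.

Let $x=|\Gamma(G,\best)\cap R|$. An uncovered element of
$\Gamma(G,\best)\cap R$ either is adjacent to $\best$ in $H$, or has lost an
edge and so has exactly $\Delta$ edges in $H$. There are at most $kg_i$
elements of the first kind and at most $ng_i/\Delta$ of the second. Thus
$x-c_i\le Kg_i$, that is, $x-c_{i+1}\le(1-1/K)(x-c_i)$. Iterating gives
$x-c_k\le e^{-k/K}x$, which is the first inequality.

For the second, choose $i$ with $g_i\le c_k/k$. Counting separately the edges
of covered and of uncovered elements after $i$ steps, we get
$|E(H)|\le\Delta c_i+ng_i\le(\Delta+n/k)\,c_k$.
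\end{proof}

\begin{lemma}\label{lem:prefix}
Let $0\le\beta<\alpha$ and $s>0$. Fix $A,X\subseteq\elements$ with
$X\ne\emptyset$ and $|A|\le\beta|X|$, and order $\elements$ uniformly at
random. The probability that some prefix $P$ of the ordering satisfies
\begin{equation}\label{eq:pass}
  |A\cap P|\ge\alpha\,|X\cap P|
  \qquad\text{and}\qquad
  |A\cap P|\ge s
\end{equation}
is at most $e^{-2\theta^2s}$, where
$\theta=\frac{\alpha-\beta}{(1+\alpha)(1+\beta)}$.
\end{lemma}

\begin{proof}
We may assume that $s$ is an integer, by rounding it up, and that $s\le|A|$.
Let $u_1,\dots,u_N$ be the elements of $A\cup X$ in the order in which they
appear. Define
\[
  z(u)=\frac{\ind_A(u)-\alpha\ind_X(u)}{1+\alpha},
  \qquad Z_t=z(u_1)+\dots+z(u_t).
\]
The values of $z$ lie in an interval of length one. Their average over
$A\cup X$ is at most $-\theta$, because
$|A|-\alpha|X|\le-(\alpha-\beta)|X|$ and $N\le(1+\beta)|X|$.

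A prefix satisfying~\eqref{eq:pass} yields an index $t\ge s$ with $Z_t\ge0$,
namely $t=|(A\cup X)\cap P|$. For $s\le t\le N$, let $B_t$ be the event that
$t$ is the last index with $Z_t\ge0$. Since $Z_N$ is a constant, the tail
$(u_{t+1},\dots,u_N)$ determines $Z_t,\dots,Z_N$, and hence whether $B_t$
occurs. Given a tail for which it does, the first $t$ elements are still in
uniformly random order. So $Z_s$ has conditional mean $(s/t)Z_t\ge0$, and
$e^{4\theta Z_s}\ge1+4\theta Z_s$ has conditional mean at least $1$. The
events $B_t$ are disjoint, and therefore~\eqref{eq:hoeffding} gives
\[
  \sum_{t=s}^N\Pr(B_t)
  \le\sum_{t=s}^N\Ex\big[\ind_{B_t}\,e^{4\theta Z_s}\big]
  \le\Ex\,e^{4\theta Z_s}
  \le e^{s(-4\theta^2+2\theta^2)}=e^{-2\theta^2s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Space.}
If $m\le2\tilde n$, every element is reported. Otherwise the number of
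reports is binomial, with mean $2\tilde n$ and variance at most $2\tilde n$.
By Chebyshev's inequality it lies in $[\tilde n,3\tilde n]$, except with
probability $2/\tilde n\le1/n$. Each reported element has an edge, so with
probability at least $1-1/n$,
\begin{equation}\label{eq:good}
  \text{there are at most $3\tilde n$ reports, and either $R=\elements$ or
  $|E(H)|\ge\tilde n$.}
\end{equation}
The sketch has fewer than $\tilde n+n$ edges, and the machine of an element
holds at most $n$. Hence~\eqref{eq:good} implies the space bound.

\smallskip
\emph{Approximation.}
Set
\[
  \alpha=1-e^{\eps-1},\qquad \beta=1-1/e-\eps,\qquad
  s=\frac{\tilde n}{\Delta+n/k}.
\]
We may assume $\beta>0$. We check below that $\alpha>\beta$ and that, with
$K$ and $\theta$ as in the two lemmas,
\begin{equation}\label{eq:constants}
  k/K\ge1-\eps \qquad\text{and}\qquad \theta^2s\ge k\ln n.
\end{equation}
Fix an optimal solution $\best$ and let $X=\Gamma(G,\best)$. Apply
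Lemma~\ref{lem:prefix} to the ordering given by $h$, taking for $A$ the union
of each solution of value below $\beta\,\opt$. There are at most $n^k$ such
solutions. So, except with probability $n^k\cdot n^{-2k}\le1/n$, none of them
satisfies~\eqref{eq:pass} on any prefix.

With probability at least $1-2/n$, both this event and~\eqref{eq:good} occur;
assume that they do. Let $\solution$ be the output and
$A=\Gamma(G,\solution)$, so that $A\cap R\supseteq\Gamma(H,\solution)$. By
Lemma~\ref{lem:greedy}, $|A\cap R|\ge\alpha|X\cap R|$. If $R=\elements$, this
says that $|A|\ge\alpha\,\opt>\beta\,\opt$. Otherwise $|E(H)|\ge\tilde n$,
and Lemma~\ref{lem:greedy} also gives $|A\cap R|\ge s$. Then $A$
satisfies~\eqref{eq:pass} on the prefix $R$, so again $|A|\ge\beta\,\opt$.

\smallskip
\emph{Constants.}
Since $\ell\ge1-\eps$, we have $n/\Delta\le\eps k/(1-\eps)$, which is the
first part of~\eqref{eq:constants}. The second part is immediate up to a
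constant factor, as $\theta=\Omega(\eps)$ and $s=\Omega(\eps^{-2}k\ln n)$. To
see that the constant $24$ is enough, note that
\[
  \Delta+\frac nk\le\frac{n\ell}{\eps k}+\frac{2n}{k}
  \le\frac{n\ell}{\eps k}\cdot\frac{1+\eps}{1-\eps},
  \qquad\text{so}\qquad
  s\ge\frac{24\,k\ln n}{(1+\eps)\eps^2}.
\]
Next, $1+\eps\le e^\eps\le1+\eps+\eps^2$ and $e-1>2-1/e$ give
\[
  e(\alpha-\beta)\ge\eps(e-1-\eps)\ge\eps(1+\beta)>0
  \qquad\text{and}\qquad
  e(1+\alpha)\le2e-1-\eps.
\]
Thus $\theta\ge\eps/(2e-1-\eps)$. Finally,
$(1+\eps)(2e-1-\eps)^2\le32e^3/27<24$ by the AM--GM inequality, and so
$\theta^2s\ge k\ln n$.
\end{proof}

\section{Conclusions}

We gave a direct proof that greedy on the sketch of~\cite{BEM16,BEM17} is
$(1-1/e-\eps)$-approximate. Of the way the sketch is built, the approximation
argument uses only that its elements form a prefix of a uniformly random
ordering, which either exhausts the ground set or supplies $\tilde n$ edges.
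The length of the prefix and the choice of retained edges may depend on the
ordering in any way. The argument therefore applies unchanged to the
streaming and RAM constructions of the sketch. It would be interesting to
know whether this sketch still works with a budget of order
$\eps^{-2}n\log n$.

\end{document}
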